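# Robust coherent chaos at arbitrarily large in-degree in an excitatory-inhibitory neural mass model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi, di Volo and Torcini found coherent chaos numerically in a neural mass model of balanced excitatory-inhibitory networks with median in-degree $K$. They left open whether collective rhythms survive as $K\to\infty$. We prove that, in this mean-field model, even chaos can survive.

We construct tuned parameters, independent of $K$ and satisfying the balance inequalities, with the following property. For every sufficiently large $K$, all trajectories in an open set have a positive Lyapunov exponent, bounded below uniformly in $K$. At each such $K$ the chaos withstands all sufficiently small changes of the parameters. The proof uses the published computer-assisted theorem that the Shimizu–Morioka system has a Lorenz attractor.

The mean input currents in this example diverge as $\sqrt K$, and we show that some divergence is generically unavoidable. For almost all parameters satisfying the same inequalities, and for large $K$, a bounded solution either converges to the asynchronous state or has an imbalance of order at least $K^{1/4}$.

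**Keywords:** balanced networks, quadratic integrate-and-fire neurons, neural mass models, coherent chaos, Lorenz attractor

## 1 Introduction

In a balanced network each neuron receives about $K$ inputs of strength $1/\sqrt K$. Excitation and inhibition are separately of order $\sqrt K$, and the recurrent dynamics reduces their sum to order one (van Vreeswijk and Sompolinsky, 1996). This mechanism accounts for asynchronous activity. It is less clear which collective motions are compatible with it.

Bi et al. (2021) studied this question for excitatory and inhibitory quadratic integrate-and-fire (QIF) neurons with Lorentzian in-degrees. Their four-dimensional neural mass model builds on Montbrió et al. (2015) and di Volo and Torcini (2018). At $K=1000$ they observed a period-doubling cascade to coherent chaos, interrupted by periodic windows. They also found that the frequency of collective oscillations (COs) grows as $K^{1/4}$ while the rates stay bounded. From this they suggested that COs eventually disappear, noting that their analysis was not conclusive.

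Collective chaos has also been reported for QIF populations with delay (Pazó and Montbrió, 2016), for forced neural masses (Contreras-Aso et al., 2026) and for massively coupled balanced networks (Ullner et al., 2018). For noisy inhibitory QIF networks, di Volo et al. (2022) observed that COs depart from balance as $K$ grows. These findings are numerical. We know of no proof of chaos for the model of Bi et al., at any $K$.

Here we construct one set of parameters for which this model is chaotic for all large $K$. The chaos occupies an open set of initial conditions and has no periodic windows. We then show that the example cannot generically be improved to a balanced one.

The construction places a strongly bursting oscillation exactly at its period-doubling threshold. The heterogeneity acts as a weak dissipation, and the burst-to-burst modulation then follows a Lorenz attractor. Three ideas come from earlier work:

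- Clerc et al. (2001) identified the Lorenz equations as the asymptotic normal form of period doubling in weakly dissipative reversible systems.
- Shilnikov et al. (1993) and Gonchenko et al. (2005) connected the multipliers $(-1,-1,1)$ with the Shimizu–Morioka system.
- Turaev and Shilnikov (2008) showed that Lorenz chaos survives periodic perturbations.

Our task is to locate such an oscillation in the neural model and to compute its normal form. The oscillation lies far from equilibrium, so we use a large-amplitude limit in which the return map becomes explicit.

Section 2 introduces the model and the indicators. Section 3 states and proves the results. Section 4 discusses their scope.

## 2 Model and Dynamical Indicators

### 2.1 Neural mass model

We measure time in units of the membrane time constant. For $a\in\{e,i\}$, the rate $R_a>0$ and the mean membrane potential $V_a$ obey

$$
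\dot R_a=R_a(2V_a+\gamma_a),\qquad 
\dot V_a=V_a^2-\pi^2R_a^2+I_a^{\rm eff},\tag{1}
$$

$$
I_a^{\rm eff}=\sqrt K\,(I_a+g_{ae}R_e-g_{ai}R_i).
$$

Here $\gamma_a=g_{aa}\Delta_a/\pi$, where $\Delta_a\sqrt K$ is the half-width of the in-degree distribution. The eight parameters $I_a,g_{ab},\gamma_a$ are positive and independent of $K$. We assume the balance inequalities

$$
\frac{I_e}{I_i}>\frac{g_{ei}}{g_{ii}}>\frac{g_{ee}}{g_{ie}}.\tag{2}
$$

Throughout, $h=K^{-1/4}$, and a prime denotes differentiation in the fast time $s=t/h$. The letters $c,C$ denote positive constants independent of $K$.

### 2.2 Stationary solutions

Put

$$
G=\begin{pmatrix}g_{ee}&-g_{ei}\\ g_{ie}&-g_{ii}\end{pmatrix},\qquad 
\overline R=-G^{-1}I,\qquad M=-2G\operatorname{diag}(\overline R).
$$

By (2), both components of $\overline R$ are positive and $\det M>0$. For large $K$, the implicit function theorem gives an equilibrium with $R=\overline R+O(h^2)$ and $V_a=-\gamma_a/2$. We call it the *asynchronous state*.

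Suppose that $M$ has distinct positive eigenvalues $\Omega_1^2,\Omega_2^2$. The relaxation frequencies are then asymptotically proportional to $K^{1/4}\Omega_j$. In this case $d_1,d_2$ denote the diagonal entries of $\operatorname{diag}(\gamma_e,\gamma_i)$ in an eigenbasis of $M$.

### 2.3 Indicators of chaos and balance

With $\phi^t$ the flow of (1), we define the maximal Lyapunov exponent of a trajectory as

$$
\lambda_{\max}=\liminf_{t\to\infty}t^{-1}\log\|D\phi^t\|.
$$

Its *imbalance* is the largest net charge delivered, at late times, within one membrane time constant:

$$
\mathcal B=\limsup_{t\to\infty}\ \max_a\ \sup_{0\le\tau\le1}\left|\int_t^{t+\tau}I_a^{\rm eff}\right|.
$$

Requiring $\mathcal B=O(1)$ is weaker than requiring bounded currents, since it allows large currents that cancel over short times.

### 2.4 The Shimizu–Morioka system

We use the following result of Capiński et al. (2018). There exist $\alpha,\lambda>0$ for which

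$$
\dot y_1=y_2,\qquad \dot y_2=y_1(1-y_3)-\lambda y_2,\qquad \dot y_3=-\alpha y_3+y_1^2\tag{3}
$$

has a Lorenz attractor.

The property we need is pseudohyperbolicity (see also Gonchenko et al., 2021). There is a bounded trapping region whose maximal invariant set carries a continuous invariant dominated splitting $E^{ss}\oplus E^{cu}$, of dimensions one and two. Areas in $E^{cu}$ expand at a uniform exponential rate.

We fix such a pair $(\alpha,\lambda)$. This is the only computer-assisted ingredient of the paper.

## 3 Results

### 3.1 Main statements

**Theorem 1.** *There are positive parameters, independent of $K$ and satisfying (2), and a number $K_0$, with the following property. For every $K\ge K_0$, system (1) has a nonempty, bounded, open, forward invariant set $\mathcal U_K$ in which every trajectory satisfies:*

1. *$\lambda_{\max}\ge c$.*
2. *The motion consists of cycles of duration between $cK^{-1/4}$ and $CK^{-1/4}$. Both rates stay in $[c,C]$, and each varies by at least $c$ in every cycle.*
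3. *The $j$-th cycle contains an instant $t_j$ such that, on any time interval of unit length,*
$$V_e(t_j)=C_0+(-1)^jC_1\,x_1(jh)+O(h).$$
*Here $C_0$ and $C_1\ne0$ are constants. The function $x$, which depends on the interval, solves a $K$-independent system that is a small perturbation of (3) after an affine change of variables and a rescaling of time.*
4. *For both populations, $\limsup_{t\to\infty}t^{-1}\int_0^tI_a^{\rm eff}\le-c\sqrt K$.*

*For each $K\ge K_0$, the existence of such a set with property 1 persists under all sufficiently small changes of the eight parameters.*

**Theorem 2.** *Fix parameters satisfying (2), and assume one of the following.*

*(a) $M$ has distinct positive eigenvalues and $d_1d_2\neq0$. For some integer $N\ge4$, one has $j_1\Omega_1\ne j_2\Omega_2$ for all positive integers with $j_1+j_2<N$. In this case set $\nu=\frac12-\frac1{2(N-2)}$.*

*(b) $M$ has no positive eigenvalue. In this case set $\nu=\frac14$.*

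*Then, for all large $K$, every solution of (1) that is bounded for $t\ge0$ either converges to the asynchronous state or has $\mathcal B\ge cK^\nu$. The bound on the solution may depend on $K$.*

Theorem 1 is proved in Sections 3.2–3.5, and Theorem 2 in Section 3.6.

### 3.2 Bursting oscillations of large amplitude

Define

$$
\chi=\frac{\alpha}{3(\alpha+\lambda)},\qquad 
\kappa=\frac1{(\alpha+\lambda)^2},\qquad 
b=\frac{3\kappa+1-\chi}{4}>0.\tag{4}
$$

A large number $L$ will set the amplitude of the bursts, and a number $k$ near $2$ will tune them to the threshold. Both are fixed before $K\to\infty$. Put

$$
m=\sqrt{2\pi}\,e^{L+1/2},\qquad L_1=L+1+\tfrac12\log(L/2),
$$

$$
\delta_1=\frac6{\pi m},\qquad \delta_2=\frac{6L_1+k}{\pi m},\qquad \delta_3=\delta_2+\frac{kL}{\pi\chi m}.
$$

We choose

$$
\begin{gathered}
I_i=1,\qquad I_e=1-\delta_1,\qquad g_{ei}=(1-\delta_2)g_{ii},\qquad g_{ee}=(1-\delta_3)g_{ie},\\
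g_{ie}=\frac{\pi\chi m}{L\sqrt b},\qquad g_{ii}=\frac{\pi}{\sqrt\mu},\qquad 
\gamma_i=\frac{\chi}{\pi L},\qquad \gamma_e=\gamma_i+\frac1\pi,
\end{gathered}\tag{5}
$$

where $\mu>0$ will be small. For large $L$ we have $0<\delta_1<\delta_2<\delta_3<1$, which gives (2).

Writing $\omega=\chi n/L$, introduce variables $(q,p,n,w)$ by

$$
R_e=\frac{\omega}{g_{ie}q^2},\qquad R_i=\frac{1+\omega}{g_{ii}q^2},\qquad 
hV_i=-\frac pq,\qquad h(V_i-V_e)=\frac{w}{mq^2}.\tag{6}
$$

System (1) becomes exactly

$$
\begin{aligned}
q'&=p-\sigma q,\\
p'&=q^{-1}-q-\sigma p+\mu h^2(1+\omega)^2q^{-3},\\
n'&=n(1+\omega)\Big(\frac h\pi-\frac{2w}{mq^2}\Big),\\
w'&=\frac{bh^2n^2-w^2}{mq^2}-2\sigma w+\frac{6(q^2-L_1)+k(n-1)}\pi-\frac{\mu h^2m(1+\omega)^2}{q^2},
\end{aligned}\tag{7}
$$

where

$$
\sigma=\frac\chi{2L}\Big[\frac h\pi(1-n)+\frac{2nw}{mq^2}\Big].
$$

These equations are smooth in $h$ and $\mu$, including at zero. They are invariant under a simultaneous change of sign of $s,p,w,h$. We set $\mu=0$ until Section 3.5.

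Define

$$
z=\tfrac12(p^2+q^2-1)-\log q-L,\qquad u=w+\frac3\pi qp.
$$

From $(qp)'+2\sigma qp=2(L+z+1+\log q-q^2)$ we obtain

$$
\begin{aligned}
u'&=\frac{bh^2n^2-w^2}{mq^2}-2\sigma u+\frac{6z+k(n-1)+6\log(q\sqrt{2/L})}{\pi},\\
z'&=-\sigma(p^2+q^2-1).
\end{aligned}\tag{8}
$$

We use $(n,u,z)$ as coordinates on two sections. The section $\{p=0,\ q>1\}$ lies between bursts, and $\{p=0,\ q<1\}$ lies at the centre of a burst. Let $H_h$ be the transition map from the first to the second.

With $\mathcal R(n,u,z)=(n,-u,z)$, the symmetry of (7) shows that the return map to the first section is

$$
F_h=\mathcal R H_{-h}^{-1}\mathcal R H_h,\qquad\text{so that}\qquad \mathcal RF_h\mathcal R=F_{-h}^{-1}.\tag{9}
$$

For large $L$ a cycle splits into a quiet phase and a burst, governed by

$$
\text{quiet:}\qquad n_\tau=hn,\qquad u_\tau=6z+k(n-1),\qquad z_\tau=\chi h(n-1),\tag{10}
$$

$$
\text{burst:}\qquad n_\tau=-2un,\qquad u_\tau=bh^2n^2-u^2,\qquad z_\tau=0.\tag{11}
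$$

**Lemma 1.** *On a fixed neighbourhood of $(n,u,z,h,k)=(1,0,0,0,2)$, the map $H_h$ is defined for large $L$. As $L\to\infty$ it converges, with all derivatives in these five variables, to the flow of (10) for time $1/2$ followed by the flow of (11) for time $e^z/2$.*

*Proof.* Constants in this proof are independent of $L$, and the five variables range over a bounded set.

*Step 1: an angular variable.* Let $q=Q(\xi)$ be the increasing smooth solution of $q^2-1-2\log q=\xi^2$, and put

$$
J=\frac{dQ}{d\xi}=\frac{\xi q}{q^2-1}>0.
$$

The function $J$ is bounded, tends to $1$ at $+\infty$, and has Gaussian decay at $-\infty$. Moreover $J/q\le C(1+|\xi|)$, and $\xi\le q\le\xi+1$ for $\xi\ge0$.

Set

$$
\xi=\sqrt{2(L+z)}\cos\theta,\qquad p=-\sqrt{2(L+z)}\sin\theta.
$$

The two sections are $\theta=0$ and $\theta=\pi$. From (7) and the definition of $z$,

$$
J\theta'=1-\eta,\qquad \eta=\frac{\sigma p\,(q-\xi J)}{2(L+z)},\qquad 
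\frac1{mq}=\frac{e^{z-(p^2+q^2)/2}}{\sqrt{2\pi}}.\tag{12}
$$

*Step 2: derivatives in $z$.* Let $\partial=\xi\,d/d\xi$ and $A=\xi^2/(q^2-1)$. Then

$$
\partial\log q=A,\qquad \partial\log J=1+A-2J^2,\qquad \partial A=2A(1-J^2).
$$

For $j\ge1$, the functions $\partial^j\log q$ and $\partial^j\log J$ are therefore polynomials in $A,J^2$ that are affine in $A$ at $J=0$. Since $A$ is bounded for $\xi\geq0$ and $A\sim-\xi^2$ at $-\infty$, they are $O(1+\xi^2)=O(L)$.

At fixed $\theta$ we have $\partial_z=\partial/(2(L+z))$ on functions of $\xi$. Hence every $z$-derivative of a monomial in $p,q^{\pm1},J$ is bounded by a constant times the modulus of that monomial.

By (12), $|p|/(mq)\le C$. Thus $|p|(q+|\xi|J)$ and $|p|(q+|\xi|J)/(mq^2)$ are both $O(L)$. It follows that $\eta=O(1/L)$, together with all its derivatives in the five variables. We may therefore use $\theta$ as the independent variable.

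*Step 3: the limit.* Substitute $w=u-3qp/\pi$. Apart from the factor $(1-\eta)^{-1}$, the right-hand sides for $(n,u,z)$ are combinations of the following weights, with coefficients polynomial in $(n,u,z,h,k,1/L)$:

$$
J,\qquad J\log(q\sqrt{2/L}),\qquad \frac{J(p^2+q^2-1)}{2L},\qquad W=\frac J{mq^2},
$$

$$
Wpq,\qquad Wp^2q^2,\qquad \frac{W(p^2+q^2-1)}L,\qquad \frac{Wpq(p^2+q^2-1)}L.
$$

We take their limits in $L^1(0,\pi)$, with the supremum over $z$ inside the integral.

On $\theta<\pi/2$ the first three weights tend to $1$, $\log(2\cos\theta)$ and $1$, with majorant $C(1+|\log\cos\theta|)$. On $\theta>\pi/2$ their norms are $O(L^{-1/2}\log L)$, by the decay of $J$.

For $\xi\ge-1$ we have $W=O(1/m)$. For $\xi<-1$, equation (12) gives

$$
W=\frac{|\xi|}{1-q^2}\,\frac{e^{z-(p^2+q^2)/2}}{\sqrt{2\pi}}.
$$

Dominated convergence in the variable $\sqrt L(\pi-\theta)$ shows that $W-e^z\varphi_L\to0$, where

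$$
\varphi_L=\sqrt{L/\pi}\;e^{-L(\pi-\theta)^2}\,\mathbf 1_{\theta>\pi/2},\qquad \int_0^\pi\varphi_L\to\tfrac12.
$$

The last four weights tend to zero, because $Wq=O(\sqrt L/m)$ and $\int W(1+p^2)\,d\theta=O(1)$.

Up to an error that vanishes in $L^1$, the equations on $(0,\pi/2)$ are thus (10) with $\tau=\theta/\pi$, plus a term $6\log(2\cos\theta)$ in $u_\tau$. This term has integral zero. It does not affect the endpoint, since $u$ is absent from the right-hand side of (10). On $(\pi/2,\pi)$ the equations are (11), with $d\tau=e^z\varphi_L\,d\theta$.

Gronwall's inequality now gives existence and uniform convergence of $H_h$. By Step 2, all derivatives of the right-hand sides have uniformly bounded $L^1$ norms. The variational equations then bound all derivatives of $H_h$ uniformly in $L$, and the Arzelà–Ascoli theorem gives their convergence. ∎

By (9), $F_h$ converges in the same sense. The limit map consists of half a quiet phase, a burst of duration $e^z$, and another half of a quiet phase.

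### 3.3 The period-doubling threshold

**Lemma 2.** *For large $L$ there are a value of $k$ and a point $P=(n_*,0,z_*)$, with $(n_*,z_*,k)\to(1,0,2)$, such that:*

- *$F_0(P)=P$, and $H_0(P)$ has $u=0$;*
- *$DF_0(P)$ has eigenvalues $-1,-1,1$;*
- *the left eigenvector for the eigenvalue $1$ annihilates $\partial_hF_h(P)|_{h=0}$.*

The last condition says that, to first order, the heterogeneity neither damps nor amplifies the oscillation.

*Proof.* For $P=(n,0,z)$ define

$$
\Phi_1=u(H_0(P)),\qquad \Phi_2=\operatorname{tr}DF_0(P)+1,\qquad \Phi_3=\psi\,\partial_hF_h(P)|_{h=0}.
$$

Here $\psi$ is the left eigenvector for the eigenvalue nearest $1$, normalized to have $z$-component one.

For the limit map, $\Phi_1$ is a nonvanishing multiple of $6z+k(n-1)$. On the surface $\Phi_1=0$, linearize at $h=0$ in the variables $(\varrho,u)$, where $\varrho=-\frac12\log n$. Half a quiet phase subtracts $kn\,\delta\varrho$ from $\delta u$, and a burst adds $e^z\delta u$ to $\delta\varrho$. Since $z$ is conserved, $\psi=dz$, and on this surface

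$$
\Phi_2=4-2kne^z,\qquad \Phi_3=\chi(n-1).
$$

Thus $(n,z,k)=(1,0,2)$ is a nondegenerate zero of $\Phi$, at which the eigenvalue $1$ is simple. By Lemma 1 this zero persists for large $L$.

At the zero, (9) gives $F_0(P)=P$. It also shows that $DF_0(P)$ has determinant one and is conjugate to its inverse. Its simple eigenvalue near $1$ therefore equals $1$. The other two have product $1$ and sum $-2$. ∎

From now on $k$ has this value.

### 3.4 Envelope equations

We use a reversible version of the normal form of Takens (1974), arranged so that continuity of its coefficients is explicit.

Consider the algebra of Taylor polynomials in $(n,u,z,h)$ at $(P,0)$, truncated after degree three. Let $T$ act on it by composition with $(v,h)\mapsto(F_h(v),h)$. Let $\mathcal R$ now act by changing the signs of both $u$ and $h$, so that $\mathcal RT\mathcal R=T^{-1}$.

By Lemma 2, $T^2$ is a unipotent automorphism. Hence

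$$
\mathcal L=\tfrac12\log T^2
$$

is a nilpotent derivation, and $\Sigma=Te^{-\mathcal L}$ is an involutive automorphism. Both are fixed polynomials in $T$, and

$$
T=\Sigma e^{\mathcal L},\qquad \Sigma\mathcal L=\mathcal L\Sigma,\qquad 
\mathcal R\mathcal L=-\mathcal L\mathcal R,\qquad \mathcal R\Sigma=\Sigma\mathcal R.
$$

With $\varrho=-\frac12\log(n/n_*)$, define

$$
X=\tfrac12(1-\Sigma)\varrho,\qquad Y=\mathcal LX,\qquad Z=\tfrac12(1+\Sigma)(z-z_*).
$$

To first order, the limit map has

$$
T\varrho=-\varrho+u-h/4,\qquad Tu=-u+h/2,\qquad Tz=z.
$$

The linear parts of $X,Y,Z$ are then $\varrho$, $h/4-u$ and $z$. Therefore $(X,Y,Z,h)$ are local coordinates for all large $L$. Their parities are:

| | $X$ | $Y$ | $Z$ | $h$ |
|---|---|---|---|---|
| $\Sigma$ | $-$ | $-$ | $+$ | $+$ |
| $\mathcal R$ | $+$ | $-$ | $+$ | $-$ |

Give $X,h$ weight one and $Y,Z$ weight two. The sign $\equiv$ denotes equality modulo weight four. The parities allow only

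$$
\begin{aligned}
\mathcal LY&\equiv a_1h^2X+a_2hY+a_3XZ+a_4X^3,\\
\mathcal LZ&\equiv a_5h^3+a_6hZ+a_7hX^2+a_8XY,
\end{aligned}\tag{13}
$$

apart from a term $X$ in the first line and a term $h$ in the second. The former vanishes because $\mathcal L$ is nilpotent. The latter vanishes by the last assertion of Lemma 2.

In particular, $\mathcal L$ raises weights by at least one. The coefficients $a_j$ depend continuously on the cubic Taylor polynomial of the map.

**Lemma 3.** *As $L\to\infty$, equations (13) converge to*

$$
\mathcal LY\equiv-(1-3\chi)hY-8XZ,\qquad 
\mathcal LZ\equiv\chi h\Big(2X^2-3Z-\frac{3\kappa}8h^2\Big).\tag{14}
$$

*Proof.* By Lemmas 1 and 2, it suffices to compute for the limit map with $k=2$. Write $\varrho=X+E$ and $z=Z+\Theta$. By their parities and linear parts, $E$ has weight two and $\Theta$ has weight three, modulo weight four.

*The quiet phase.* Let subscripts $\pm$ denote values at $\tau=\pm1/2$ along (10). Integration gives $\varrho_\pm=\varrho\mp h/4$ and

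$$
\begin{aligned}
z_\pm&\equiv z\pm\frac{\chi h}2(n-1)+\frac{\chi h^2}8n\pm\frac{\chi h^3}{48},\\
u_+-u_-&\equiv6z+2(n-1)+\frac{3\chi+1}{12}h^2n.
\end{aligned}\tag{15}
$$

*Matching $z$ across a burst.* A burst conserves $z$, so $Tz_-=z_+$. We have $(T-1)z\equiv\mathcal LZ-2\Theta$. Also $(T+1)(n-1)=2Y-4E+4X^2$ modulo weight three, and $(T-1)n=4X$ modulo weight two. The $\Sigma$-odd and $\Sigma$-even parts of $Tz_-=z_+$ give

$$
\Theta\equiv-\frac\chi2hY+\frac\chi4h^2X,\qquad 
\mathcal LZ\equiv\chi h\Big(2X^2-2E+\frac{h^2}{24}\Big).\tag{16}
$$

*Matching $u$ across a burst.* Along (11), $r=n^{-1/2}$ satisfies $r_\tau=ur$ and $r_{\tau\tau}=bh^2r^{-3}$. It passes from $e^{\varrho-h/4}$ to $e^{T\varrho+h/4}$ in time $e^{z_+}$. Modulo weight two, $\log r=(1-2\tau)(X-h/4)$. Taylor's formula with integral remainder therefore gives

$$
u_+\equiv e^{-z_+}\big(e^{T\varrho-\varrho+h/2}-1\big)-bh^2\Big(\frac12-X+\frac h4\Big).
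$$

Applying $\mathcal R$ gives the corresponding formula for $-u_-$. Add the two formulas and use (15). With $\beta=b+(3\chi+1)/12$, the result is

$$
\sum_\pm e^{-z_\pm}\big(e^{T^{\pm1}\varrho-\varrho\pm h/2}-1\big)\equiv6z+2(n-1)+\beta h^2(1-2X).\tag{17}
$$

Now

$$
T^{\pm1}\varrho-\varrho\equiv-2X\mp Y\pm\mathcal LE-\tfrac12\mathcal LY,
$$

and $z_\pm=Z\mp\chi hX+\chi h^2/8$ modulo weight three. After cancelling $2(e^{-2X}-1)$ from both sides, (17) reads

$$
\frac{h^2}4(1-2X)-\mathcal LY-hY+4XZ+\frac{3\chi}2h^2X
\equiv6Z+6\Theta+(\beta h^2-4E)(1-2X).
$$

The terms of weight two give $4E\equiv6Z+(\beta-\frac14)h^2$. Those of weight three then give

$$
\mathcal LY\equiv-hY-8XZ+\frac{3\chi}2h^2X-6\Theta.
$$

Combining these with (16), and using $4b+\chi-1=3\kappa$, proves (14). ∎

### 3.5 Coherent chaos: proof of Theorem 1

We now restore $\mu>0$. It enters (7) only through $\mu h^2$, so Lemma 2 and the form of (13) are unchanged. At fixed $L$, the $a_j$ depend continuously on $\mu$.

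Set $(X,Y,Z)=(hx_1,h^2x_2,h^2x_3)$ and $S=\operatorname{diag}(-1,-1,1)$. From $T=\Sigma e^{\mathcal L}$ and Taylor's theorem,

$$
F_h(x)=S\big(x+hf(x)\big)+O(h^2)\tag{18}
$$

in $C^1$ on bounded sets, where

$$
f(x)=\big(x_2,\ \ a_1x_1+a_2x_2+a_3x_1x_3+a_4x_1^3,\ \ a_5+a_6x_3+a_7x_1^2+a_8x_1x_2\big).
$$

The field $f$ is independent of $K$ and commutes with $S$.

Let $f_\infty$ be the field with the coefficients of (14). Substitute

$$
y_1=4\chi^{1/2}\kappa^{-3/4}x_1,\qquad y_2=4\chi^{1/2}\kappa^{-5/4}x_2,\qquad y_3=1+8x_3/\kappa,
$$

and multiply time by $\sqrt\kappa$. This turns $\dot x=f_\infty(x)$ into (3), because $3\chi/\sqrt\kappa=\alpha$ and $(1-3\chi)/\sqrt\kappa=\lambda$ by (4).

**Choice of the parameters.** By Section 2.4, we can choose a bounded open trapping region $\mathcal D$ and a time $\tau_*$ such that the time-$\tau_*$ map of $f_\infty$ has three properties:

- It sends $\overline{\mathcal D}$ into $\mathcal D$.
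- Its derivative maps the planes within a fixed small angle of a continuous extension of $E^{cu}$ strictly into the same family.
- It multiplies areas on these planes by more than $4$.

These conditions are open in the $C^1$ topology. Any map $\Psi$ satisfying them has

$$
\|D\Psi^j(x)\|\ge2^j\qquad(x\in\mathcal D,\ j\ge1),\tag{19}
$$

since a linear map expands areas by at most the square of its norm.

Using Lemma 3, fix $L$ large and then $\mu>0$ small, so that the time-$\tau_*$ map of $f$ has the three properties. All eight parameters in (5) are now fixed.

**Passage to large $K$.** By (18), $F_h^2=\mathrm{id}+2hf+O(h^2)$ in $C^1$. Convergence of Euler's method, applied also to the variational equation, shows that

$$
\Psi_h=F_h^{\,2\lfloor\tau_*/(2h)\rfloor}
$$

converges in $C^1(\overline{\mathcal D})$ to the time-$\tau_*$ map of $f$. All intermediate iterates stay in a fixed bounded set. Hence $\Psi_h$ has the three properties for every sufficiently small $h$.

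Regard $\mathcal D$ as a subset of the section, and put $\mathcal U_K=\bigcup_{t>0}\phi^t(\mathcal D)$. This set is open and forward invariant. Let $\Gamma$ be the periodic orbit of (7) through $P$ at $h=0$, and let $s_0$ be its period. Every cycle in $\mathcal U_K$ follows $\Gamma$ within $O(h)$ in the variables $(q,p,n,w)$, and lasts a physical time $hs_0(1+O(h))$.

**Property 1.** One iterate of $\Psi_h$ takes physical time at most $2\tau_*s_0$. The derivative of $\Psi_h^j$ is the derivative of the flow followed by projection along the vector field onto the section. At fixed $K$ this projection is uniformly bounded, and so are the derivative of the flow and its inverse over the duration of one iterate. Thus (19) gives

$$
\lambda_{\max}\ge\frac{\log2}{2\tau_*s_0}.
$$

At fixed $K$, the map $\Psi_h$ depends continuously in $C^1$ on the eight parameters. This proves the persistence statement as well.

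**Properties 2 and 4.** On $\Gamma$ the scaled potentials $hV_a$, defined by (6), equal $\frac12(\log R_a)'$. The inhibitory one is $-p/q\not\equiv0$. If the excitatory one vanished identically, $R_e$ would be constant and $I_e+g_{ee}R_e-g_{ei}R_i$ would vanish. Then $R_i$ would be constant, a contradiction. Both rates therefore vary along $\Gamma$, which proves property 2.

It also follows that $V_a^2$ has mean at least $c/h^2$ over each cycle in $\mathcal U_K$. Integrating (1),

$$
\int_0^tI_a^{\rm eff}=V_a(t)-V_a(0)+\int_0^t(\pi^2R_a^2-V_a^2),
$$

and property 4 follows.

**Property 3.** Let $t_j$ be the crossings of $\{p=0,\ q<1\}$. There $V_e=-u/(hmq^2)$. By Lemma 2, the $u$-component of $H_h$ equals $c_0h+c_1X+O(h^2)$ on our trajectories. For the limit map $c_1=-2$, so $c_1\ne0$ when $L$ is large. By (18), the successive returns equal $S^jx(jh)+O(h)$ on bounded time intervals, where $\dot x=f(x)$. This proves property 3. ∎

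### 3.6 Loss of balance: proof of Theorem 2

Consider a bounded solution with $\mathcal B<B$, where $B\ge1$ and $h^2B\to0$. We first show that it repeatedly approaches the asynchronous state.

**Step 1: the imbalance bounds the activity.** Fix a small $\ell\le1/3$ and a population, whose index we omit. Take a late window of length $3\ell$. Since the vector of currents is $h^{-2}G(R-\overline R)$, for large $K$ we have $\int R\le C\ell$ on this window.

The identity $\frac d{dt}\sqrt R=\sqrt R\,(V+\gamma/2)$ and the Cauchy–Schwarz inequality give

$$
\max R\le C\Big(1+\ell\int V^2\Big),\qquad 
\int R^2\le C\ell\Big(1+\ell\int V^2\Big),\tag{20}
$$

with $C$ independent of $\ell$.

Let $\varphi$ be the trapezoid supported on the window and equal to one on its middle third. The superlevel sets of $\varphi^2$ are intervals, so $|\int\varphi^2I^{\rm eff}|\le B$. Multiply the equation for $V$ by $\varphi^2$ and integrate by parts. This gives

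$$
\frac12\int\varphi^2V^2\le\frac4\ell+\pi^2\int R^2+B.
$$

The quantity $\mathcal E=\limsup_{t\to\infty}\int_t^{t+\ell}V^2$ is finite because the solution is bounded. By (20), it satisfies $\mathcal E\le C/\ell+C\ell^2\mathcal E+2B$. Fix $\ell$ so that $C\ell^2\le1/2$. For both populations together we obtain

$$
\int_t^{t+\ell}\big(|V|^2+|R|^2\big)\le CB\qquad\text{for all late }t.\tag{21}
$$

**Step 2: small activity forces an approach to equilibrium.** Put $\rho_a=\log(R_a/\overline R_a)$ and $v_a=2hV_a$. With componentwise products,

$$
\rho'=v+h\gamma,\qquad v'=\tfrac12v^2-M(e^\rho-1)-2\pi^2h^2R^2.\tag{22}
$$

Let $h\le\varepsilon$ with $\varepsilon$ small. Suppose that an interval of length $h$ satisfies

$$
\int\big(|V|^2+|R|^2\big)\le C\varepsilon^2/h.\tag{23}
$$

By the Cauchy–Schwarz inequality, $\rho$ varies by $O(\varepsilon)$ on this interval. Testing the equation for $V$ against a tent function $\varphi$ of height one gives $|\int\varphi I^{\rm eff}|\le C\varepsilon/h$. A weighted mean of $R-\overline R$ is therefore $O(\varepsilon)$, so $\rho=O(\varepsilon)$ throughout. By (23), the interval contains an instant at which

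$$
|(\rho,v)|\le C\varepsilon.\tag{24}
$$

**Step 3: case (b).** Take $B=\varepsilon^2/h$ with $\varepsilon$ a small constant. By (21), every late interval of length $h$ satisfies (23). The solution of (22) thus satisfies (24) in every late unit interval of fast time, and so stays within $O(\varepsilon)$ of the origin.

At $h=0$ the origin is hyperbolic, because $M$ has no nonnegative eigenvalue. The local stable manifold theorem, which is uniform for small $h$, forces convergence to the asynchronous state. Since $B=\varepsilon^2K^{1/4}$, case (b) follows.

**Step 4: case (a).** Take $\varepsilon=c_*h^{1/(N-2)}$ with $c_*$ small, and $B=\varepsilon^2/h^2=c_*^2K^\nu$. By (21), every late window of length $\ell$ contains an interval satisfying (23), and hence an instant satisfying (24).

At the asynchronous state, the eigenvalues of (22) are

$$
\pm i\Omega_j-\tfrac12hd_j+O(h^2).
$$

Choose complex eigen-coordinates $\zeta_1,\zeta_2$ centred there and smooth in $h$. At $h=0$ the system is reversible under $v\mapsto-v$, and we normalize the coordinates so that this reversal is complex conjugation.

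Put the system at $h=0$ in Poincaré–Dulac normal form through degree $N-2$, using a polynomial change that commutes with conjugation. By the nonresonance assumption, the remaining terms in $\zeta_j'$ are $\zeta_j$ times monomials in $|\zeta_1|^2,|\zeta_2|^2$. Reversibility makes their coefficients purely imaginary. Applying the same change for $h\ne0$ gives

$$
(|\zeta_j|^2)'=-hd_j|\zeta_j|^2+O\big(h^2|\zeta|^2+h|\zeta|^3+|\zeta|^N\big).\tag{25}
$$

While $|\zeta|^{N-2}\le h$, equation (25) allows $|\zeta|$ to grow only by a bounded factor in physical time $2\ell$. For small $c_*$, the repeated approaches (24) therefore imply $|\zeta|\le C\varepsilon$ at all late times.

Decreasing $c_*$ if necessary, and using $d_1d_2\ne0$, we obtain

$$
\big(d_1|\zeta_1|^2+d_2|\zeta_2|^2\big)'\le-ch|\zeta|^2.
$$

The function being differentiated is bounded, so $|\zeta|^2$ is integrable. Its derivative is bounded too, and hence $\zeta\to0$. ∎

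## 4 Discussion

### 4.1 Coherent dynamics

In Theorem 1 a neuron emits on average $O(K^{-1/4})$ spikes per cycle, as Bi et al. anticipated. Neither the oscillation of the rates nor the Lyapunov exponent vanishes. Vanishing participation in each burst is therefore compatible with coherent chaos, without delays, synaptic kinetics or external forcing.

This chaos differs from the cascade found by Bi et al. Every trajectory in $\mathcal U_K$ is unstable, so the set contains no stable periodic orbit for any $K\ge K_0$. The chaos modulates a large and nearly periodic rhythm. The modulation is $O(K^{-1/4})$ in the rates, but it appears with a $K$-independent coefficient in the mean membrane potential.

### 4.2 Balance

Theorem 2 applies to almost all parameters satisfying (2). Apart from the cases $d_1d_2=0$, the exceptions lie in countably many level sets of the nonconstant rational function $(\operatorname{tr}M)^2/\det M$. When $\Omega_1/\Omega_2$ is irrational and $d_1d_2\ne0$, every exponent $\nu<1/2$ is allowed. Uniformly bounded rates always give $\mathcal B=O(\sqrt K)$, and the example of Theorem 1 attains this order.

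Bi et al. used $g_{ee}=0.27$, $g_{ei}=0.96286$, $g_{ie}=0.3$, $g_{ii}=0.953939$ and $I_e/I_i=1.02$. The ratio of the two frequencies is then about $9.233$, strictly between $46/5$ and $37/4$, so we may take $N=52$. Except for at most two values of $\Delta_e/\Delta_i$, any bounded sustained rhythm at these couplings has $\mathcal B\ge cK^{0.49}$ for large $K$.

### 4.3 Future developments

Both theorems concern the neural mass model (1), which omits the current fluctuations of a sparse network. The parameters of Theorem 1 are tuned to a threshold and are not intended to be physiological. Their permitted perturbation depends on $K$, and the proof gives no numerical value for $K_0$.

We do not know whether a fixed open set of parameters supports chaotic attractors for all large $K$, or whether the attractor constructed here survives current fluctuations. Theorem 2 also leaves open the $1{:}2$ resonance, which is a natural place to look for rhythms with bounded imbalance.
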